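# Pacing Equilibria in Second-Price Auctions with Few Shared Goods: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact second-price pacing equilibrium (SPPE) can be computed in polynomial time when there are few goods or few buyers. We determine which other market structures remain tractable when a few goods are open to everyone. Consider any class of buyer–good graphs that is closed under subgraphs. If its graphs have bounded path length and boundedly many disjoint cycles, an exact SPPE can be computed in polynomial time, even after any constant number of goods and buyers is added. For every other such class, adding an absolute constant number of goods makes the problem PPAD-complete. In particular, this happens when deleting the shared goods leaves independent markets with at most two buyers and two goods each. The hardness uses exponentially precise numbers, and we complement it with an approximation scheme for markets of bounded treewidth.

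## 1 Introduction

An advertiser who enters many second-price auctions must spread one budget over all of them. Platforms do this by *pacing*: buyer $i$ bids $\alpha_iv_{ij}$ on every good $j$, for a single multiplier $\alpha_i\in[0,1]$. The stable outcomes are the second-price pacing equilibria (SPPEs) of Conitzer et al. (2022).

Finding an SPPE is PPAD-complete (Chen, Kroer, and Kumar 2024). It takes polynomial time for a constant number of buyers (Yan, Wang, and Liu 2026) or of goods (Huang et al. 2026a). A typical market satisfies neither restriction, since it has a few widely demanded goods together with many niche goods. This leads to our question: *which local markets can sit beside a few shared goods without destroying tractability?*

We answer it for all restrictions on who may bid on what. The *interest graph* of an instance joins buyer $i$ to good $j$ when $v_{ij}>0$. A class $\mathcal C$ of such graphs is *shallow* if, for some constant $b$, no member contains a path on $b$ vertices or $b$ vertex-disjoint cycles.

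**Theorem 1.** *There is an absolute constant $k_0$ such that the following holds for every subgraph-closed class $\mathcal C$ of interest graphs.*

1. *If $\mathcal C$ is shallow, then for every fixed $k$, an exact SPPE can be computed in polynomial time on instances whose graph lies in $\mathcal C$ after deleting at most $k$ goods and buyers.*
2. *Otherwise, computing an exact SPPE is PPAD-complete on instances whose graph lies in $\mathcal C$ after deleting at most $k_0$ goods.*

The theorem combines an algorithm with two reductions.

**Theorem 2.** *Suppose that deleting at most $k$ vertices from the interest graph leaves a forest whose paths have at most $d\ge1$ vertices. Then an exact SPPE can be computed in time $|G|^{O(kd+1)}$, where $|G|$ is the input length. In particular, all forests can be solved in polynomial time.*

**Theorem 3.** *For an absolute constant $k_0$, computing an exact SPPE is PPAD-complete on instances where deleting at most $k_0$ goods leaves*

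1. *a disjoint union of paths; or*
2. *for any fixed $\ell\ge2$, a disjoint union of $2\ell$-cycles and isolated buyers.*

For example, let the buyers come in pairs, with $k_0$ goods open to everyone. If each pair also competes for one good of its own, the problem is polynomial. If each pair may have two such goods, it is PPAD-complete. Theorem 3 also gives hardness at constant treewidth, treedepth and feedback vertex number.

### 1.1 Related Works

Chen and Li (2025) proved constant inapproximability of SPPEs, and Liu (2026) extended this to every nontrivial constant. Their instances have bounded degree. However, they contain the wiring graph of a general circuit, so their treewidth is unbounded. Afiouni and Kroer (2026) obtain tractability from analytic conditions on spending. The known few-buyers and few-goods algorithms use cell decomposition, following Devanur and Kannan (2008).

Our reductions borrow several ideas. Sending a multiplier through a second price, and bounding it below with a rich rival, come from Chen, Kroer, and Kumar (2024) and Chen and Li (2025). Conitzer et al. (2022) use a two-buyer gadget with several equilibria to prove NP-hardness. Huang, Liu, and Yan (2026b) use ties for exact arithmetic under ROI constraints. Voting among several roundings of a point is due to Daskalakis, Goldberg, and Papadimitriou (2009) and Chen, Deng, and Teng (2009). Deligkas, Fearnley, and Savani (2020) pack many bits into one real number to prove hardness for polymatrix games on trees. Our simulation of circuits by subtraction resembles that of Karloff and Ruzzo (1989).

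**Comparison with Huang et al. (2026a).** We adopt their idea that the highest bids on a few goods cap every multiplier. Our work differs in three respects.

- **Scope.** The few-goods and few-buyers theorems are both instances of the case $d=1$ of Theorem 2.
- **Recovering multipliers.** In their setting, every multiplier equals its cap. In ours, the caps only define a local equilibrium problem. We show that on a forest, after a perturbation, this problem determines the multipliers through an explicit recursion.
- **Optimality.** No other subgraph-closed class tolerates every constant number of shared goods, unless PPAD is solvable in polynomial time.

## 2 Preliminaries

### 2.1 Second-Price Pacing Games

A game $G$ has $n$ buyers, $m$ goods, values $v_{ij}\ge0$ and budgets $B_i>0$. All numbers are rationals written in binary. For $\alpha\in[0,1]^n$, let $h_j$ and $p_j$ be the highest and second-highest of the bids $\alpha_iv_{ij}$ on good $j$. Bids are counted with multiplicity, and a dummy bid of zero is included.

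**Definition 1.** A pair $(\alpha,x)$ with $x\ge0$ and $\sum_ix_{ij}\le1$ is an *SPPE* if

- (a) $x_{ij}>0$ implies $\alpha_iv_{ij}=h_j$;
- (b) $h_j>0$ implies $\sum_ix_{ij}=1$;
- (c) $\sum_jx_{ij}p_j\le B_i$;
- (d) $\sum_jx_{ij}p_j<B_i$ implies $\alpha_i=1$.

We write $y_{ij}=x_{ij}p_j$ for payments. A buyer is *paced* if $\alpha_i<1$, in which case she spends her whole budget. Finding an exact SPPE is in PPAD (Chen, Kroer, and Kumar 2024), so Theorem 3 only needs hardness.

We use a standard fact about hyperplane arrangements (Zaslavsky 1975): $P$ affine functions on $\mathbb R^k$ realize at most $(2P+1)^k$ sign vectors. Those realized in a given polyhedron can be listed by adding one function at a time and solving linear programs.

### 2.2 Perturbation and Patterns

For $\varepsilon\in(0,1]$, an *$\varepsilon$-equilibrium* satisfies Definition 1 with the spending in (c) and (d) replaced by $S_i=\varepsilon\alpha_i+\sum_jx_{ij}p_j$.

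**Lemma 4.** *An $\varepsilon$-equilibrium exists.*

*Proof.* Let each $(x_{ij})_i$ range over the probability simplex. Map $(\alpha,x)$ to all $(\alpha',x')$ in which $\alpha'_i\in[0,1]$ maximizes $\alpha_i'(B_i-S_i)$ and $x'$ is supported on the highest bidders under $\alpha$. Kakutani's theorem gives a fixed point. There, $S_i>B_i$ would force $\alpha_i=0$ and hence $S_i=0$, which is absurd. Also, $S_i<B_i$ forces $\alpha_i=1$. ∎

The *pattern* of $\alpha$ consists of the set $U$ of unpaced buyers and the weak order of the bids on each good.

**Lemma 5.** *There is an $\varepsilon=2^{-\mathrm{poly}(|G|)}$ such that an exact SPPE can be computed in polynomial time from the pattern of any $\varepsilon$-equilibrium.*

*Proof.* A pattern specifies the set $W_j$ of highest bidders and expresses $p_j$ as a linear function of $\alpha$. Minimize $\eta\ge0$ over $\alpha\in[0,1]^n$ and $y\ge0$, subject to these constraints:

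- the bids obey the pattern, with $<$ relaxed to $\le$, and $\alpha_i=1$ for $i\in U$;
- $y_{ij}=0$ for $i\notin W_j$, and $\sum_iy_{ij}=p_j$;
- $\sum_jy_{ij}\le B_i$ for all $i$, and $\sum_jy_{ij}\ge B_i-\eta$ for $i\notin U$.

This linear program does not involve $\varepsilon$. If it is feasible, its optimum is zero or at least $2^{-\mathrm{poly}(|G|)}$, uniformly over patterns. Choose $\varepsilon$ below this bound. An $\varepsilon$-equilibrium is feasible for its own pattern with $\eta=\varepsilon$, so that optimum is zero.

Any solution with $\eta=0$ gives an SPPE. Set $x_{ij}=y_{ij}/p_j$ when $p_j>0$, and otherwise give good $j$ to a member of $W_j$. ∎

## 3 Proof of Theorem 2

### 3.1 Our Algorithm

Find the deletion set $X$ by exhaustive search, and let $F$ be the remaining forest. Let $\theta$ list the multipliers $\alpha_i$ of the buyers in $X$ and the highest bids $h_j$ of the goods in $X$. For buyers $i$ and goods $j$ of $F$, define a *cap* and a *reserve* by

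$$\kappa_i=\min\big(\{1\}\cup\{h_j/v_{ij}:j\in X,\ v_{ij}>0\}\big),\qquad \rho_j=\max\big(\{0\}\cup\{\alpha_iv_{ij}:i\in X\}\big).$$

Attach to each good $j$ of $F$ a new leaf buyer, its *proxy*. The proxy has value $1$, cap $\rho_j$ and budget $1+2\max v_{ij}$.

Root a tree of the extended forest at an original buyer. From the leaves upward, define the following for buyers $i$, goods $j$ and real arguments. Here $f(a^-)$ and $f(a^+)$ denote one-sided limits.

$$
\begin{aligned}
f_i(a)&=\varepsilon a+\sum_{j\text{ child of }i}g_j(av_{ij}),\\
\tau_i&=\max\{a\le\kappa_i:f_i(a^-)\le B_i\},\\
R_i(b)&=\begin{cases}B_i-f_i(b/v_{ij})&b<\tau_iv_{ij}\\0&\text{otherwise}\end{cases}\qquad(j\text{ the parent of }i),\\
t_j&=\max_{i\text{ child of }j}\tau_iv_{ij},\qquad D_j(b)=\sum_{i\text{ child of }j}R_i(b),\\
g_j(b)&=\min\{t_j,\max\{0,\,b-D_j(b)\}\}.
\end{aligned}\tag{1}
$$

Informally, $g_j(b)$ is what the parent of $j$ pays when she bids $b$, and $\tau_i$ is the multiplier of $i$ if she pays nothing for her parent good. By induction, $f_i$ is strictly increasing with $f_i(0^-)=0$, the function $R_i$ is nonnegative and nonincreasing, and $g_j$ is nondecreasing. In particular, $\tau_i$ is well defined and nonnegative.

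**Algorithm 1.**

1. Fix $\varepsilon$ as in Lemma 5, and treat $\theta\ge0$ as symbolic.
2. For every original buyer $r$ of $F$, evaluate (1) with root $r$ and set $\alpha_r=\tau_r$. Branch over all realizable outcomes of the comparisons that this requires.
3. Branch once more to determine the pattern of $\alpha$.
4. Solve the program of Lemma 5 for each pattern, and return an SPPE from one with optimum zero.

### 3.2 Correctness of Our Algorithm

**Lemma 6.** *Take any $\varepsilon$-equilibrium and its vector $\theta$. For every choice of root $r$, we have $\alpha_r=\tau_r$.*

*Proof.* Give the proxy of $j$ the multiplier $\rho_j$. If some neighbor of $j$ in $F$ is a highest bidder, let the proxy pay what the buyers in $X$ pay for $j$. Otherwise, let it pay the highest bid of those neighbors. On every good of the rooted tree, only highest bidders now pay, and their payments sum to the second-highest bid.

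An original buyer with $\alpha_i<\kappa_i$ is paced and pays nothing for goods in $X$. Hence every buyer of the tree satisfies

$$\alpha_i\le\kappa_i,\qquad \varepsilon\alpha_i+\sum_{j\in F}y_{ij}\le B_i,\quad\text{with equality in the latter if }\alpha_i<\kappa_i.\tag{2}$$

We prove by induction from the leaves that if the parent of good $j$ bids $b$ and pays $y$, then

$$g_j(b^-)\le y\le g_j(b^+).\tag{3}$$

*Buyers.* Suppose (3) holds for the children of $i$. Then $z_i=\varepsilon\alpha_i+\sum_{j\text{ child of }i}y_{ij}$ lies in $[f_i(\alpha_i^-),f_i(\alpha_i^+)]$. Since $z_i\le B_i$, we have $\alpha_i\le\tau_i$.

If $\alpha_i<\tau_i$, then $z_i\le f_i(\alpha_i^+)<f_i(\tau_i^-)\le B_i$. By (2), buyer $i$ then pays exactly $B_i-z_i>0$ for her parent good. Therefore $\alpha_i=\tau_i$ whenever $i$ is the root or pays nothing for her parent. In all cases, a buyer with parent $j$ and bid $b_i=\alpha_iv_{ij}$ satisfies

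$$R_i(b_i^+)\le y_{ij}\le R_i(b_i^-).\tag{4}$$

*Goods.* Suppose these conclusions hold for the children of $j$. Let $h\le t_j$ be their highest bid.

- If $b>h$, no child pays, so $h=t_j$. Thus $D_j$ vanishes near $b$, and $y=t_j=g_j(b^\pm)$.
- If $b=h$, the price is $b$. A child bidding less pays nothing, so her $R_i$ vanishes near $b$. By (4), $b-D_j(b^-)\le y\le b-D_j(b^+)$. Since $0\le y\le t_j$, this gives (3).
- If $b<h$, then $y=0$, and the children bidding $h$ pay at least $b$ in total. By (4) and monotonicity, $D_j(b^-)\ge b$. Hence $g_j(b^-)=0$, and (3) holds.

The buyer step at the root proves the lemma. ∎

By Lemmas 4 and 6, some branch produces the pattern of an $\varepsilon$-equilibrium. By Lemma 5, Algorithm 1 returns an exact SPPE.

**Time Complexity.** Each function in (1) is piecewise linear, possibly with jumps. It has $O(n+m)$ pieces, because each vertex adds $O(1)$ breakpoints. Within a branch, the slopes are constants, while the breakpoints and intercepts are affine in $\theta$.

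To process a vertex, we sort breakpoints, take a maximum or minimum, and locate crossings by comparing one-sided values with $B_i$, $0$ or $t_j$. A crossing is either a breakpoint or is obtained by dividing by a constant slope, so it is again affine in $\theta$. This takes $O(1)$ rounds, each with polynomially many comparisons of affine functions.

We process all roots, and all vertices of equal height, simultaneously. Including the caps, the reserves and Step 3, there are $O(d)$ rounds. Each round splits a branch into $(n+m)^{O(k)}$ branches.

Slopes are sums of products of $\varepsilon$, values and reciprocals of values along tree paths, so they have polynomial length. Each vertex introduces $O(1)$ further denominators, each arising from a slope or an input number. Hence all coefficients have polynomial length, and the total time is $|G|^{O(kd+1)}$. ∎

## 4 Proof of Theorem 3

Both reductions store a point of the plane in two multipliers. The local markets evaluate a circuit near that point, and the result pushes the point until it reaches a solution.

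### 4.1 The Source Problem

In SIGN-SQUARE, a Boolean circuit computes labels $\lambda:\{0,\dots,2^D-1\}^2\to\{0,1\}^2$. They satisfy $\lambda_i(s)=1$ when $s_i=0$, and $\lambda_i(s)=0$ when $s_i=2^D-1$. The task is to find a unit square on whose corners each $\lambda_i$ takes both values. This is a standard variant of Sperner's problem, and we include a short hardness proof.

**Lemma 7.** *SIGN-SQUARE is PPAD-hard.*

*Proof.* Chen and Deng (2009) prove that it is PPAD-hard to find a trichromatic unit square in a square grid that is 3-colored by a circuit. The left side has color 1, the rest of the bottom has color 2, and the remaining boundary has color 0.

Replace these colors by $(1,0)$, $(0,1)$ and $(-1,-1)$, and interpolate bilinearly to get a map $\varphi$. On a finer grid of spacing at most $1/20$, let $\lambda_i=1$ where $\varphi_i>0$ and $\lambda_i=0$ where $\varphi_i<0$. Zeros can be labeled to meet the boundary condition.

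On a solution square, $\|\varphi\|_\infty\le1/5$. A convex combination of only two of the three vectors has norm at least $1/3$. So a coarse square containing a corner of the solution is trichromatic. ∎

We take the circuit to have nodes $1,\dots,N$ in topological order. The first $2D$ nodes are the bits of $s_1$ and then of $s_2$, most significant first. The others are NAND gates, two of which are the outputs.

### 4.2 Control Gadgets

All unspecified values are zero. A *side good* has two bidders, and its *weight* is the smaller of their values. Its price never exceeds its weight. We keep the total weight of all side goods below $1/100$.

**Registers.** A register has two buyers with budget $B/2$ each, where $B\in[0.4,0.6]$. Both have value $1$ for a *core* good, and all their other goods are side goods. Outsiders with total budget at most $1/100$ may also bid on the core. Let $S$ be the two buyers' total side spending, and let $R$ be the outsiders' total payment for the core.

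**Comparators.** A comparator has a main buyer with budget $1/2+\beta$, where $|\beta|\le1/100$. She has value $1$ for a core good, and her other goods are side goods, on which she spends $S$. A rival with budget $1$ values only the core, at $1/2$.

**Lemma 8.** *In every SPPE:*

1. *Both buyers of a register are highest bidders on its core, with common multiplier $B-S+R\in[0.39,0.61]$.*
2. *The main buyer of a comparator has $\alpha\in[1/2,1]$. Moreover, $S<\beta$ implies $\alpha=1$, and $S>\beta$ implies $\alpha=1/2$.*

*Proof.* (1) If both buyers were unpaced, the core would cost $1$, which exceeds its bidders' budgets. A paced register buyer must spend on the core, so she is a highest bidder. Her partner is then paced too, and is also a highest bidder. The price equals their common multiplier, and the payments for the core sum to $B-S+R$.

(2) The rival is unpaced. If $\alpha<1/2$, the main buyer loses the core and cannot exhaust her budget. If $\alpha>1/2$, she pays $1/2$ for the core, so $S\le\beta$. If $\alpha<1$, she exhausts her budget, so $S\ge\beta$. ∎

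**Wires.** A wire is a side good valued at $w$ by a source and at $4w$ by a target. Each of them is a register buyer or a main buyer. By Lemma 8, the target wins it and pays $w\alpha_{\rm source}$.

**Signals.** The comparators, and certain registers specified below, are *terminals*. Their number will be an absolute constant. A *signal* is a known rational affine function of the terminals' multipliers.

Each terminal $u$ gets two auxiliary registers with $B=1/2$, joined by light wires $u\to u'\to u''$. Then $\alpha_{u'}$ is a decreasing affine function of $\alpha_u$, and $\alpha_{u''}$ is an increasing one. Every signal $L$ is therefore a constant $c$ minus a nonnegative combination of auxiliary multipliers. For any sufficiently small $\eta>0$, wires from the auxiliary registers can charge a target exactly $S=\eta(c-L)$. This gives three operations.

- **Drive.** A register with $B=1/2+\eta c$ has multiplier $1/2+\eta L+R$.
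- **Test.** Rescale a comparator's multiplier increasingly to a *value* $\xi$ in any chosen interval, and set $\beta=\eta c$. Then $L>0$ forces $\xi$ to its maximum, and $L<0$ forces it to its minimum.
- **Copy.** A comparator that tests $L-\xi$ has value $L$, clipped to its interval.

The local markets below take their inputs only from comparators, whose ranges are fixed in advance. We can therefore fix the parameters of the local markets first and the wires into comparators last. All numbers have polynomial length.

**Closing the loop.** Fix an increasing, polynomial-time computable map $\Lambda:\{0,\dots,2^D-1\}\to\mathbb Q$. Create comparators $\xi_1,\xi_2$ with range $[\Lambda(0),\Lambda(2^D-1)]$. Given an SPPE, use binary search to find $s$ with $\Lambda(s_i)\le\xi_i\le\Lambda(s_i+1)$. Let $Q$ be the unit square with lower corner $s$.

We will build five *evaluators*, indexed by $t=1,\dots,5$, each producing two signals. An evaluator is *correct* if these signals are within $0.1$ of the labels of some corner of $Q$. Copy them to comparators $O_{t,1},O_{t,2}\in[0,1]$, and let $\xi_i$ test $\sum_t(2O_{t,i}-1)$.

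**Lemma 9.** *If at least three evaluators are correct, then $Q$ solves SIGN-SQUARE.*

*Proof.* If $\lambda_i=1$ on all corners of $Q$, the tested signal is at least $3(0.8)-2>0$. Then $\xi_i$ is maximal, so $Q$ has a corner on the side where $\lambda_i=0$. This is a contradiction, and the other case is symmetric. ∎

### 4.3 Evaluators from Paths

A *chain* is a sequence of registers without outsiders. One side good joins the second buyer of each register to the first buyer of the next. Its interest graph is a path, and only its last register is a terminal.

Fix a small $w>0$, and put $\vartheta=w(2+w)$ and $V(x)=\max\{x,-\vartheta x\}$.

**Lemma 10.** *Let $\xi$ be a comparator value. Let $\Phi$ be a composition of polynomially many nonconstant affine maps and copies of $V$. For sufficiently small $w$, one chain makes $\Phi(\xi)$ a signal.*

*Proof.* Suppose that $x$ is a known nonconstant affine function of the current register's multiplier. Initially, that register is an auxiliary register of $\xi$. Append one or two registers by wires, according to the sign of the slope. We can arrange that the last one, $Z$, has budget minus incoming payment equal to $1/2+\tilde x$. Here $\tilde x=\eta x$, with $\eta>0$ so small that $|\tilde x|\le w$, and the wires have weight at most $w$.

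Append a register $Z'$ with $B=(1+w)/2$. Join it to $Z$ by a good that both sides value at $w$. If $Z$ and $Z'$ pay $y$ and $y'$ for this good, their multipliers satisfy

$$\alpha=\tfrac12+\tilde x-y,\qquad\alpha'=\tfrac{1+w}2-y',\qquad y+y'=w\min\{\alpha,\alpha'\}.$$

- If $\alpha'>\alpha$, then $y=0$. This gives $\alpha'=1/2-w\tilde x$ and $\tilde x<0$.
- If $\alpha'=\alpha$, then $\alpha'=1/2+\tilde x/(2+w)$, and $y\ge0$ gives $\tilde x\ge0$.
- If $\alpha'<\alpha$, then $y'=0$. This gives $\tilde x>w$, which is excluded.

Thus $\alpha'=1/2+\eta V(x)/(2+w)$, and we repeat from $Z'$. Each repetition adds polynomially many bits to the coefficients and at most $3w$ to the total weight. ∎

Two copies of $V$ give a conditional subtraction. For a threshold $\tau$ and an amount $A>0$, let $c=\vartheta A/(1+\vartheta)$ and

$$T_{\tau,A}(r)=\tau-c-V\big(c-V(\tau-r)\big)/\vartheta .$$

Direct substitution gives

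$$T_{\tau,A}(r)=\begin{cases}r&\text{if }r\le\tau-\vartheta A,\\ r-A&\text{if }\tau\le r\le\tau+A-\vartheta A.\end{cases}\tag{5}$$

We choose $w$ so that $\vartheta\le4^{-D}10^{-N}$ and the bound on total weight holds.

**Rounding.** Evaluator $t$ starts from $r=\xi_i+t/6$, with $\Lambda(s)=s$. It applies $T_{A,A}$ for $A=2^{D-1},\dots,2,1$. If $r$ is at distance at least $1/20$ from the integers, (5) shows that the result is the fractional part of $r$. Subtracting the result from $r$ gives a signal equal to $\lfloor r\rfloor\in\{s_i,s_i+1\}$.

For each coordinate, at most one $t$ violates the distance condition. So at least three evaluators obtain a corner $(\hat s_1,\hat s_2)$ of $Q$. Each evaluator copies its signal $2^D\hat s_1+\hat s_2$ to a comparator $I\in[0,4^D]$.

**Evaluating the circuit.** We use one more chain for each output. Add a dummy node $N+1$ whose only argument is that output. Put $\omega_g=10^{2D-g}$ for $g>2D$.

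We process the nodes $1,\dots,N$ in order. An unprocessed input counts as $0$, an unprocessed gate counts as $1$, and a processed node counts as its true value. Let $K_g\in\{0,1,2\}$ be the number of arguments of $g$ that currently count as $1$. We maintain

$$r=(\text{the unprocessed bits of }I\text{, with their place values})+\sum_{g>2D\text{ unprocessed}}\omega_gK_g .$$

Initially, $r$ is $I$ plus a known constant.

Each step removes a leading bit $b$ of place value $P$, and adds a correction $\chi$ if $b=1$. Let $\Omega_g$ be the sum of $\omega_h$ over all occurrences of $g$ as an argument of a node $h$.

- For an input $g$, use its place value, $\chi=\Omega_g$, and the unit $\omega=1$.
- For a gate $g$, use the unit $\omega=\omega_g$ and two steps. The first has $P=2\omega$ and $\chi=-\Omega_g$, and the second has $P=\omega$ and $\chi=0$. The first bit is $1$ exactly when $K_g=2$, that is, when the gate is false.

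Before every step, $0\le r-bP\le P-7\omega/9$ and $|\chi|\le2\omega/9$. Also $\vartheta(P-\chi)\le\omega/4$. By (5), the map $T_{P-\omega/4,\,P-\chi}$ sends $r$ to $r-bP+b\chi$, as required. At the end, $r/\omega_{N+1}$ is the output bit.

So at least three evaluators are correct, and Lemma 9 applies. Delete all goods valued by a buyer of a comparator or of an auxiliary register. Their number is an absolute constant, and only paths and isolated buyers remain. This proves Theorem 3(1).

### 4.4 Evaluators from Cycles

A short cycle cannot run a long computation. It can, however, store one bit in its choice of equilibrium. We let many cycles communicate through the digits of a few shared prices.

A *latch* has a state $(p,q)\in[0,1]^2$ with $pq=0$, and two real inputs $e,e'$. It obeys two rules.

- **(L1)** If $p>0$, then $e\ge0$, with equality if $p<1$. If $q>0$, then $e'\ge0$, with equality if $q<1$.
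- **(L2)** If $p=q=0$, then $ee'\ge0$.

The latch *holds* $1$ in state $(1,0)$, and holds $0$ in state $(0,1)$.

**Lemma 11.** *Fix $\ell\ge2$. Let $L,L'$ be comparator values and let $\nu>0$. Take any list of weights $w_i\in(0,1]$ and offsets $o_i,o_i'$. There is a gadget, called a group, made of two terminal registers and one $2\ell$-cycle for each $i$, with the following properties.*

1. *The cycles meet the rest of the market only at the cores of the two registers.*
2. *In every SPPE, cycle $i$ determines a latch with $|e_i-L-o_i|\le\nu$ and $|e_i'-L'-o_i'|\le\nu$.*
3. *The sums $\sum_iw_ip_i$ and $\sum_iw_iq_i$ are each within $\nu$ of a signal.*

*Proof.* Drive two registers, the *ports*, to the multipliers

$$\kappa_a=\tfrac12+\eta L+R_a,\qquad\kappa_b=\tfrac12+\eta L'+R_b.$$

The outsiders' payments $R_a$ and $R_b$ are then signals.

*Construction.* Cycle $i$ has buyers $a$ and $b$, and we use the same letters for their multipliers. Buyer $a$ values the first port's core at $1$, and $b$ values the second at $1$. All other amounts in the cycle are in units of $\zeta w_i$. The budgets are $B_a=1/2-\eta o_i'$ and $B_b=1/2-\eta o_i$. Good $g_a$ is worth $2$ to $a$ and $1$ to $b$. Good $g_b$ is worth $2$ to $b$ and $1$ to a buyer $f$.

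If $\ell=2$, then $f$ is $a$. Otherwise, use buyers $a=a_0,a_1,\dots,a_{\ell-2}=f$. For $u\ge1$, a good $c_u$ is worth $\Theta_u=20^{1-u}\Theta$ to both $a_{u-1}$ and $a_u$, and $a_u$ has budget $\Theta_u/10$. This forms a $2\ell$-cycle.

Choose a small $\Delta\le1/100$. Next choose $\eta$ so that $\eta$ times any offset, or any possible value of $L$ or $L'$, is at most $\Delta/3$ in absolute value. Finally, make both $\Theta$ and the total budget of all the cycles at most $\min\{\Delta/3,\eta\nu/2\}$, the latter by the choice of $\zeta$.

Fix an SPPE. Let $\tilde B_a$ be $B_a$ minus $a$'s payment for $c_1$, if that good exists. Then $\kappa_a,\kappa_b,\tilde B_a,B_b$ are all within $\Delta$ of $1/2$. Define

$$e=(\kappa_a-B_b)/\eta,\qquad e'=(\kappa_b-\tilde B_a)/\eta .$$

These have the required accuracy. By Lemma 8, $a\le\kappa_a$ and $b\le\kappa_b$. So both buyers are paced, exhaust their budgets, and have positive multipliers. Let $r_a,r_b$ be their port payments, in the cycle's units. Then $r_a>0$ implies $a=\kappa_a$, and likewise for $b$.

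*We have $f\le a$, with equality unless $f\ge2b$.* Assume $\ell>2$. Either $a=\kappa_a$ or $B_a\le2a+\Theta$, so $a>1/5$. Suppose $a_{u-1}=a$. Then $a_u$ cannot afford all of $c_u$, so $a_u\le a$. If $a_u<a$, she spends her whole budget on her other good. This is impossible for $u<\ell-2$, since $\Theta_{u+1}<\Theta_u/10$. For $u=\ell-2$, it requires $f\ge2b$.

We now define a state obeying (L1) and (L2), with $r_a=p/4+O(\Delta)$ and $r_b=q/4+O(\Delta)$.

*Case 1: $f\ge2b$.* Buyer $b$ loses $g_a$ and her port, so she pays $B_b$ for $g_b$. Hence $B_b\le2b=f\le\kappa_a$, and $e\ge0$. Buyer $a$ pays $b=1/4+O(\Delta)$ for $g_a$ and at most $f-B_b\le2\Delta$ for $g_b$. Take the state $(1,0)$.

In the remaining cases, $f=a<2b$, and $b$ wins $g_b$ at price $a$.

*Case 2: $b\ge2a$.* Buyer $a$ loses her port and pays $\tilde B_a$ for $g_a$. Hence $\tilde B_a\le2a=b\le\kappa_b$, and $e'\ge0$. Also $r_b=B_b-a-(b-\tilde B_a)=1/4+O(\Delta)$. Take the state $(0,1)$.

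*Case 3: $b<2a$.* Now $r_a=\tilde B_a-b\ge0$ and $r_b=B_b-a\ge0$.

- Suppose $b<\min\{\kappa_b,\tilde B_a\}$. Then $r_b=0$ and $r_a>0$, so $B_b=a=\kappa_a$ and $e=0$. Since $b>a/2$, we have $r_a<1/4+O(\Delta)$. Take $(p,0)$ for a suitable $p\in(0,1)$.
- If $a<\min\{\kappa_a,B_b\}$, argue symmetrically.
- Otherwise, $r_a,r_b=O(\Delta)$, and we take $(0,0)$. If $e>0$, then $a\le B_b<\kappa_a$, so $r_a=0$ and $\tilde B_a=b\le\kappa_b$. Thus $e'\ge0$. Symmetrically, $e'>0$ implies $e\ge0$.

The signal $4R_a/\zeta$ equals $\sum_iw_ip_i$ up to $O(\Delta)$ per cycle, and similarly for $4R_b/\zeta$. A small enough $\Delta$ completes the proof. ∎

From now on, let $M=100$ and $\nu=M^{-3N-10}$. Each input $L$ or $L'$ below is an affine expression in $\xi_1,\xi_2$ and constantly many group sums. It always lies well inside $[-100,100]$, so a comparator with that range copies it with error $O(\nu)$. This error is negligible against every weight that we use.

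**Decoders.** Take an input $z$, thresholds $\tau_u$, and latches with weights satisfying $w_{u+1}\le w_u/90$. The latches may be split into several groups. Give all these groups the inputs and offsets

$$L=z-\sum_vw_v(1-q_v),\qquad L'=\sum_vw_vp_v-z,\qquad o_u=w_u-\tau_u,\qquad o_u'=\tau_u.$$

**Lemma 12.** *Suppose that the latches $v<u$ hold bits $b_v$, and let $r=z-\sum_{v<u}w_vb_v$. If $|r-\tau_u|>w_u/50$, then latch $u$ holds $1$ when $r>\tau_u$, and holds $0$ otherwise.*

*Proof.* The later latches and the errors contribute at most $w_u/50$ to each input. Up to this amount,

$$e_u=r-\tau_u+w_uq_u,\qquad e'_u=\tau_u-r+w_up_u.$$

If $r>\tau_u$, then $e_u>0$. If also $p_u=0$, then $e_u'<0$, contrary to (L1) or (L2). Hence $p_u>0$, and (L1) gives $p_u=1$. The other case is symmetric. ∎

**Rounding.** If an integer $s$ has bits $b_1\dots b_D$, put $\Lambda(s)=\sum_uM^{-3u}b_u$. Evaluator $t$ decodes each $\xi_i$ with $w_u=M^{-3u}$ and $\tau_u=tw_u/6$.

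Let $u$ be the first bit at which $s_i$ and $s_i+1$ differ. From that bit on, they read $01\dots1$ and $10\dots0$. At each level $v<u$, the residual $r$ is within $w_v/1000$ of $b_vw_v$, so all evaluators recover the common prefix.

At level $u$, at most one $t$ violates the hypothesis of Lemma 12. Consider any other $t$. If latch $u$ holds $0$, the residual is at least $\sum_{v>u}w_v$, so all later latches hold $1$. If it holds $1$, the residual is at most $0$, so all later latches hold $0$. Hence at least three evaluators hold the exact bits of a corner of $Q$.

**Gates.** In each evaluator, gate $g$ has four latches of weight $M^{-3g}$, indexed by $c\in\{0,1\}^2$. Latches with the same index form a group. Write $x_{g,c}=(1+p_{g,c}-q_{g,c})/2$ and $u_c=(1,c_1,c_2)$. Let $a_g,b_g$ be the $p$-coordinates of two *argument latches*, defined below. Put

$$E_g=(1,a_g,b_g)-\sum_cx_{g,c}u_c,\qquad E=\sum_gM^{-3g}E_g .$$

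Group $c$ has inputs $L=u_c\cdot E$ and $L'=-L$. All offsets of gate $g$ equal $M^{-3g}/100$.

**Lemma 13.** *Suppose that $E_h=0$ for all gates $h<g$, and that $c^*=(a_g,b_g)\in\{0,1\}^2$. Then $x_{g,c^*}=1$, the other $x_{g,c}$ are zero, and so $E_g=0$.*

*Proof.* Let $\sigma_c=u_c\cdot E_g$. Every gate $h$ has $|u_c\cdot E_h|\le7$. So, after division by $M^{-3g}$, the inputs of latch $(g,c)$ are within $1/200$ of $1/100+\sigma_c$ and $1/100-\sigma_c$. Their sum is positive, so by (L2) both are nonnegative in state $(0,0)$. Together with (L1), this gives

$$
\begin{aligned}
x_{g,c}\ge\tfrac12&\ \Rightarrow\ \sigma_c\ge-\tfrac3{200},&\qquad \tfrac12<x_{g,c}<1&\ \Rightarrow\ \sigma_c<0,\\
x_{g,c}\le\tfrac12&\ \Rightarrow\ \sigma_c\le\tfrac3{200},&\qquad 0<x_{g,c}<\tfrac12&\ \Rightarrow\ \sigma_c>0.
\end{aligned}
$$

Let $\delta_c=x_{g,c}-\mathbf 1[c=c^*]$. Then $\delta_c\sigma_c\ge-\frac3{200}|\delta_c|$ always, and $\delta_c\sigma_c>0$ when $0<|\delta_c|<1/2$. Since $E_g=-\sum_c\delta_cu_c$,

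$$\sum_c\delta_c\sigma_c=-\|E_g\|_2^2.\tag{6}$$

Twice the Hamming distance from $c$ to $c^*$, minus one, equals $\psi\cdot u_c$ for a vector $\psi$ with $\|\psi\|_2^2\le17$. This quantity is $-1$ at $c^*$ and at least $1$ elsewhere. Hence $\|\delta\|_1\le-\psi\cdot E_g$, and

$$\|\delta\|_1^2\le17\|E_g\|_2^2\le\tfrac{51}{200}\|\delta\|_1 .$$

So $\|\delta\|_1<1/2$. Any nonzero $\delta_c$ would now make the left side of (6) positive. Therefore $\delta=0$. ∎

**Wiring.** For an input node $g$, let $z_g$ be the $p$-coordinate of its rounding latch. For a gate $g$, let $z_g=1-x_{g,(1,1)}$. One more decoder per evaluator reads $z=\sum_gM^{-3g}z_g$. Its latches are ordered by position $\pi$ and have thresholds $M^{-\pi}/2$.

- Gate $g$ has its two argument latches at positions $\pi=3g-2$ and $\pi=3g-1$, with weights $M^{-\pi}$.
- Every node $g$ has a *result latch* at position $3g$, with weight $M^{-3g}-\sum_{\pi\in\Pi(g)}M^{-\pi}$. Here $\Pi(g)$ is the set of argument positions fed by $g$, all of which exceed $3g$.

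Consecutive weights differ by a factor above $90$. We use five groups: the first arguments, the second arguments, each of the two output result latches, and the rest. Then $z$ and $E$ are affine in the group sums, as required.

Consider an evaluator that rounds correctly. Call a latch of this decoder *right* if it holds the true value of its node or argument. Suppose that all latches before position $\pi$ are right, and that $z_g$ is the true value of $g$ whenever $3g\le\pi$.

Subtracting the result latch of an earlier node $g$ from $z$ removes the digit at position $3g$ and writes it at every position in $\Pi(g)$. The earlier argument latches remove their own digits. The residual at position $\pi$ is therefore $M^{-\pi}$ times the true bit, plus a number in $[0,M^{-\pi}/99]$. By Lemma 12, latch $\pi$ is right.

Once both argument latches of a gate $g$ are right, Lemma 13 gives $E_g=0$ and makes $z_g$ the NAND of the arguments. By induction on the position, all latches are right. Dividing the sum of each output group by its weight gives the label within $0.1$.

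So at least three evaluators are correct, and Lemma 9 applies. The number of groups and terminals does not depend on $\ell$ or on the circuit. Deleting all goods valued by buyers of comparators, ports and auxiliary registers leaves only $2\ell$-cycles and isolated buyers. This proves Theorem 3(2). ∎

## 5 Proof of Theorem 1

Suppose that $\mathcal C$ is shallow with constant $b$. In any member, a maximal family of disjoint cycles has fewer than $b$ cycles, each with fewer than $b$ vertices. Deleting them leaves a forest whose paths have fewer than $b$ vertices. Theorem 2 applies with $k+b^2$ deleted vertices and $d=b$.

Suppose that $\mathcal C$ is not shallow. If its paths are unbounded, then by subgraph closure it contains every disjoint union of paths, and Theorem 3(1) applies. Otherwise its cycles have bounded length, and its members contain arbitrarily many disjoint cycles. By pigeonhole, they contain arbitrarily many disjoint cycles of one length $2\ell$. Then $\mathcal C$ contains every disjoint union of $2\ell$-cycles and isolated buyers, and Theorem 3(2) applies. ∎

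## 6 Extension to Approximate Equilibria

The instances of Theorem 3 have bounded treewidth. We now show that their hardness requires high precision.

Following Chen, Kroer, and Kumar (2024), a *$(\gamma,\gamma)$-approximate SPPE* keeps conditions (b) and (c) and relaxes the other two. Winners need only bid at least $(1-\gamma)h_j$. A buyer who spends less than $(1-\gamma)B_i$ must have $\alpha_i\ge1-\gamma$.

**Theorem 14.** *If the interest graph has treewidth $t\ge1$, then for any $\gamma\in(0,1)$, a $(\gamma,\gamma)$-approximate SPPE can be computed in time $(|G|/\gamma)^{O(t)}$.*

*Proof.* Set aside isolated vertices, and let $\epsilon=\gamma/10$. In an exact SPPE, $\alpha_i\ge\min\{1,B_i/\sum_jv_{ij}\}$. Take such an equilibrium and set to zero every $x_{ij}$ below $\epsilon\min\{1/n,\ \min_iB_i/(m\max v_{ij})\}$. Round the other $x_{ij}$ and all $\alpha_i$ down to powers of $1-\epsilon$. Each variable now has $\mathrm{poly}(|G|/\gamma)$ possible values.

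For each good, sum the $x_{ij}$ after rounding each down to a multiple of $\epsilon/n$. For each buyer, sum the $x_{ij}p_j$ after rounding each down to a multiple of $\epsilon B_i/m$. The rounded equilibrium passes three tests:

- every winner bids at least $(1-\epsilon)h_j$;
- each good's sum lies in $[1-3\epsilon,1]$;
- each buyer's sum is at most $B_i$, and is at least $(1-4\epsilon)B_i$ if she is paced.

Dynamic programming over a tree decomposition finds an assignment that passes these tests. For each buyer in a bag, store her multiplier and partial sum. For each good, store a guess of $(h_j,p_j)$, its partial sum, and the two highest bids seen so far. Choose $x_{ij}$ when its edge is introduced, and check each vertex when it is forgotten. There are $(|G|/\gamma)^{O(t)}$ states per bag.

In the assignment found, each good has total allocation in $[1-3\epsilon,1+\epsilon]$, and buyer $i$ spends at most $(1+\epsilon)B_i$. Normalize the allocations, and multiply all multipliers by $1-5\epsilon$. The budgets hold because $(1+\epsilon)(1-5\epsilon)\le1-3\epsilon$. A formerly paced buyer spends at least $(1-4\epsilon)(1-5\epsilon)B_i/(1+\epsilon)\ge(1-\gamma)B_i$. Every other buyer has multiplier at least $1-\gamma$. ∎

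## 7 Conclusion

We classified exact SPPE computation for every subgraph-closed market structure once a constant number of shared goods is allowed. The only obstructions are long paths and many disjoint cycles. A long path computes by repeatedly folding a multiplier, while disjoint cycles compute by storing bits in their equilibria.

We did not optimize $k_0$, and the classification changes without shared goods, since all forests are then tractable. What is the least number of shared goods that makes paths or four-cycles hard? And which classes are tractable with none?
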